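\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\fC}{\mathfrak C}
\newcommand{\wid}{\mathsf w}
\newcommand{\sT}{\mathsf T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}

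\title{Noise-Dependent Galerkin Cutoffs\\ for Localized Second-Chaos Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which families of Galerkin cutoffs can be removed from localized centered second-chaos operators on a single event of probability one, so that the cutoffs may be chosen after the noise is seen. The incidence kernel is Schwartz, the blocks have amplitude $N^{-\Gamma}$, and the Gaussian frequencies range over $\R^d$ or $\Z^d$. To each countable reflection-invariant family we attach an exponent $\vartheta\ge d/2$, built from Gaussian widths on unions of unit cells. For $\Gamma>\vartheta$ the operators converge uniformly over the family between suitable Sobolev--Besov spaces. For $\Gamma<\vartheta$ the white-noise model is almost surely unbounded. Zhao's whole convergence window survives if and only if $\vartheta=d/2$.

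For convex cutoffs this happens exactly when $d\le2$ for continuous frequencies, and exactly when $d\le3$ for lattice frequencies. On the lattice with $d\ge4$ one has
\[
 \vartheta=\frac{d(d-1)}{d+1},
\]
and the equal-gain threshold $2d/7$ rises to $\vartheta/2$. For $d=4,5$ we find the surviving part of the window up to its boundary.
\end{abstract}

\noindent\textbf{Keywords.} Centered Gaussian chaos; Galerkin cutoffs; pathwise convergence; Gaussian width; convex lattice sets; paracontrolled operators.

\medskip
\noindent\textbf{MSC 2020.} 60H15, 60G15, 60B20, 52B20.

\section{Introduction}

A Wick-centered product is constructed by truncating its two Gaussian factors in frequency and then removing the truncation. Zhao~\cite{Zhao} proved that localized centered second-chaos operators of amplitude $N^{-\Gamma}$, $\Gamma>d/2$, converge in this way on an event of probability one, provided that each dyadic shell sees only boundedly many cutoffs. The event depends on the truncation scheme. We ask how many schemes one event can serve.

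The answer is an exponent $\vartheta$, attached to the family of cutoffs, which replaces $d/2$ as the threshold for $\Gamma$. It distinguishes the continuous-frequency model from its periodic counterpart, as the following values show.

\begin{center}
\begin{tabular}{@{}lcc@{}}
\toprule
Family of cutoffs & Frequencies in $\R^d$ & Frequencies in $\Z^d$\\
\midrule
profiles bounded in $C^\kappa$, $\kappa>d/2$ & $d/2$ & $d/2$\\
convex bodies, $d\le2$ & $d/2$ & $d/2$\\
convex bodies, $d=3$ & $\infty$ & $3/2$\\
convex bodies, $d\ge4$ & $\infty$ & $d(d-1)/(d+1)$\\
\bottomrule
\end{tabular}
\end{center}

Constants in $\lesssim$ may depend on the dimension, the fixed data of the model and the exponents. They are independent of the dyadic scales and of the cutoffs. We write $A\lessapprox B$ if $A\lesssim_\eps N^\eps B$ for every $\eps>0$. The letters $N,Q,M,\Lambda$ denote elements of $\{1,2,4,\dots\}$, and $\Ball_r$ is the closed ball of radius $r$ about the origin.

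The closest earlier results are \cite[Theorems 3.8 and 3.11]{Zhao} and the periodic estimates of~\cite{ZhaoPer}. They use flattenings in the manner of Deng--Nahmod--Yue~\cite{DNY} and treat a prescribed sequence of cutoffs. For the Wick-ordered cubic wave equation, Oh--Okamoto--Tzvetkov~\cite{OOT} proved that each fixed mollifier gives the same limit, while certain regularizations that perturb the data diverge. The classical analogue of our question is the dependence of Brownian quadratic variation on the partitions; see~\cite{DOS}.

For linear functionals of the noise, uniformity over a class is Dudley's theory of Gaussian bounded classes. He showed that the convex sets in $\R^3$ do not form one~\cite{Dudley}, and we adapt his multiscale construction. Our product inequality uses the splitting into peaked and bounded parts familiar from product empirical processes~\cite{Mendelson}. The upper bounds there and in~\cite{KMR} involve chaining functionals; here we need a quantity that is also a lower bound. The exponent $d(d-1)/(d+1)$ comes from Andrews~\cite{Andrews} and B\'ar\'any--Larman~\cite{BL}, and the corresponding rate for convex sets and independent samples appears in~\cite{KDR}. Our nets adapt the sampling arguments of \cite{HW,CS} to random cosets of sublattices.

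\subsection{Main theorem}

Let $\mu$ be Lebesgue measure on $\R^d$ (the \emph{continuous case}) or counting measure on $\Z^d$ (the \emph{periodic case}), and let $W$ be real white noise on $L^2(\mu)$. The \emph{cells} $I_j=j+[-\frac12,\frac12)^d$, $j\in\Z^d$, have measure one in both cases. For a countable class $\cA$ of real functions put
\begin{equation}\label{eq:complexity}
 \wid(\cA)=\E\sup_{c\in\cA}W(c),\qquad
 \fC(\cA)=\sup_J\Bigl\{\wid(\one_J\cA)+\frac{\wid(\one_J\cA)^2}{\mu(J)}\Bigr\},
\end{equation}
where $J$ runs over nonempty finite unions of cells.

A \emph{Galerkin family} $\cF$ consists of nonempty countable classes $\cF_\Lambda$ of Borel functions $c:\R^d\to[-1,1]$, with $c=1$ on $\Ball_\Lambda$ and $c=0$ outside $\Ball_{2\Lambda}$. Each class is invariant under $c\mapsto c(-\,\cdot)$. The exponent of the family is
\begin{equation}\label{eq:theta}
 \vartheta=\max\Bigl\{\frac d2,\ \limsup_{\Lambda\to\infty}\frac{\log\fC(\cF_\Lambda)}{\log\Lambda}\Bigr\}\in[d/2,\infty].
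\end{equation}
The \emph{convex family} consists of the indicators of convex bodies $K$ with $\Ball_\Lambda\subset K\subset\Ball_{2\Lambda}$. In the periodic case these have finitely many restrictions to $\Z^d$. In the continuous case we keep only rational polytopes.

\begin{theorem}[Main theorem, condensed form]\label{thm:intro}
Consider the models of Section~\ref{sec:model}, which have a Schwartz incidence kernel and cutoff-independent amplitudes and covariances. Let $\cF$ be a Galerkin family.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\Gamma>\vartheta$, every model converges uniformly over $\cF$ for suitable input and output exponents. If $\Gamma<\vartheta$, the white-noise model is almost surely unbounded over $\cF$ for all exponents.
\item Every model converges uniformly over $\cF$ throughout the window~\eqref{eq:window} if and only if $\vartheta=d/2$.
\item For the convex family, $\vartheta$ has the values in the table above.
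\end{enumerate}
\end{theorem}

The precise statements are Theorems~\ref{thm:final} and~\ref{thm:convex}. The second also gives the new conditions on the exponents for periodic convex cutoffs in dimensions $d\ge4$. We do not decide the boundary case $\Gamma=\vartheta$.

\subsection{Organization of the proof}

Section~\ref{sec:model} defines the operators. Section~\ref{sec:blocks} bounds a product process in terms of $\fC$, deduces uniform block estimates, and refines them for convex lattice sets. Section~\ref{sec:global} assembles the blocks, proves the matching lower bounds, and ends with the paracontrolled window.

\subsection{The localized model and its cutoffs}\label{sec:model}

\subsubsection{Dyadic geometry, amplitudes and Gaussian legs}

We follow \cite[Section 1.3]{Zhao}. Fix $0<c_{\rm ap}<1\le C_{\rm out}$ and call $(N,Q,M)$ admissible if $Q\le c_{\rm ap}N$ and $M\le C_{\rm out}N$. Fix real functions $\rho,\chi_{\rm in},\chi_{\rm out}\in C_c^\infty(\R^d)$, with $\rho$ supported in $\{r_0\le|\xi|\le R_0\}$, $r_0>0$. Put $\rho_N=\rho(\cdot/N)$, $\chi_Q=\chi_{\rm in}(\cdot/Q)$ and $\chi_M=\chi_{\rm out}(\cdot/M)$.

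The incidence kernel $k$ is a Schwartz function. This is the case of a smooth physical localizer; \cite{Zhao} allows any $k\in L^1\cap L^2$. For $u=(t,s)\in\Delta_T=\{0\le s\le t\le T\}$ let $m_{N,Q,M,u}(\ell,\eta,q,n)$ be a smooth amplitude. Its norm $\|m\|$ is the $C^{4d+2}$ norm in the variables $(\ell/N,\eta/N,q/Q,n/M)$, on a fixed neighborhood of the supports.

A \emph{leg} is a bounded linear map $G$ from $L^2(\mu)$ into the complexification of a fixed Gaussian Hilbert space, that is, an isonormal process composed with a covariance synthesis map. For two legs, $G_1\diamond G_2$ denotes the bounded extension to $L^2(\mu\otimes\mu)$ of
\[
 f\otimes f'\longmapsto G_1(f)G_2(f')-\E[G_1(f)G_2(f')].
\]
The legs may be independent, equal, or correlated in any way.

\begin{assumption}[Size and time increments]\label{ass:model}
The amplitudes $m_{N,Q,M,u}$ and the legs $G_{1,N,s},G_{2,N,t}$ have uniformly bounded norms and do not depend on the cutoffs. For each $\eps>0$ there is $\theta\in(0,1]$ such that their $\theta$-H\"older seminorms in time are $O_\eps(N^\eps)$.
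\end{assumption}

\subsubsection{Centered blocks and uniform convergence}

For cutoffs $c,c'$, the block $B^{c,c'}_{N,Q,M}(t,s)$ is the operator on $L^2(\R^d)$ with kernel
\[
 N^{-\Gamma}\chi_M(n)\chi_Q(q)\,
 (G_{1,N,s}\diamond G_{2,N,t})\bigl[(c\rho_N)(\ell)\,(c'\rho_N)(\eta)\,m_{N,Q,M,(t,s)}\,k(n-q-\ell-\eta)\bigr].
\]
The variables $q,n$ are continuous in both cases. Summing over admissible triples, set
\[
 (\cB^{c,c'}f)_M(t)=\sum_{N,Q}\int_0^tB^{c,c'}_{N,Q,M}(t,s)f_Q(s)\dd s,\qquad \cB=\cB^{1,1}.
\]
The norm $\|\cB^{c,c'}\|$ is taken between the dyadic models of $C_TL^2\cap L^\infty_TB^\sigma_{2,\infty}$ and $C_TH^\beta\cap L^1_TB^\zeta_{2,\infty}$, whose norms are
\[
 \sup_t\|f_Q(t)\|_{\ell^2_QL^2}+\sup_QQ^\sigma\|f_Q\|_{L^\infty_TL^2},
 \qquad
 \sup_t\|M^\beta f_M(t)\|_{\ell^2_ML^2}+\int_0^T\sup_MM^\zeta\|f_M(t)\|_{2}\dd t.
\]
In~\cite{Zhao} one has $\beta=s-\lambda$ and $\zeta=\sigma-\lambda$, with $s$ now a Sobolev index. With $b=\max\{\beta,\zeta\}$, the window of that paper is
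\begin{equation}\label{eq:window}
 \Gamma>\frac d2,\qquad b<\Gamma-d,\qquad \sigma>\max\{0,d-\Gamma\}.
\end{equation}

Let $\cF_{\ge\Lambda}=\bigcup_{\Lambda'\ge\Lambda}\cF_{\Lambda'}$. A model \emph{converges uniformly over $\cF$} if $\cB$ is bounded and
\[
 \sup_{c,c'\in\cF_{\ge\Lambda}}\|\cB^{c,c'}-\cB\|\longrightarrow0\qquad(\Lambda\to\infty)
\]
almost surely and in every $L^p(\Omega)$, $p<\infty$. On one event, all sequences of cutoffs from $\cF$ with scales tending to infinity then give the same limit, however they depend on the noise. A model is \emph{unbounded over $\cF$} if, almost surely, $\sup_{c,c'\in\cF_{\ge\Lambda}}\|\cB^{c,c'}\|=\infty$ for every $\Lambda$.

The \emph{white-noise model} has $m\equiv1$ and $k(\xi)=e^{-|\xi|^2}$. Its legs are independent white noises $W_1,W_2$, constant in time. The functions $\rho$ and $\chi_{\rm in}=\chi_{\rm out}=\chi\not\equiv0$ are even with values in $[0,1]$, and $\rho=1$ on $\{\frac12\le|\xi|\le2\}$.

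\section{Product processes and uniform incidence bounds}\label{sec:blocks}

\subsection{The abstract product inequality}

We use four Gaussian facts. The first and third are in~\cite{LT}.
\begin{enumerate}[label=(G\arabic*)]
\item An $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb P(F>\E F+t)\le e^{-t^2/2L^2}$. For $n$ such functions, $\E\max_iF_i\le\max_i\E F_i+L\sqrt{2\log n}$.
\item A nonzero Banach-valued Gaussian polynomial $F$ of degree at most two satisfies $\mathbb P(\|F\|\le\delta\|F\|_{L^p})\le C_p\delta^{1/2}$ for $1\le p<\infty$ \cite[Theorem 8]{CW}. Hence all its moments are comparable to the median of $\|F\|$. This passes to $L^p$ limits.
\item The map $\psi\mapsto\wid(\psi\cA)$ is a seminorm. By the Sudakov--Fernique inequality, $\wid(\psi\cA)\le\wid(\psi'\cA)$ if $|\psi|\le|\psi'|$. Also $\E\max_c|W(c)|\le2\wid(\cA)+\max_c\|c\|_2$.
\item In the expected norm of an expression that is linear in each of one or two independent legs, each leg $G$ may be replaced by a white noise at the cost of a factor $2\|G\|$.
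\end{enumerate}
To see (G4), let $\|G\|=1$. On real functions, $\operatorname{Re}G$ has a covariance operator $0\le C\le1$. Adding an independent process of covariance $1-C$ produces white noise. Apply Jensen's inequality, and do the same for $\operatorname{Im}G$.

\begin{lemma}[Product inequality]\label{lem:product}
Let $(I_j)_{j\le n}$ and $(I'_j)_{j\le n}$ be two lists, each consisting of distinct cells. Let $\cA,\cA'$ be finite classes of real functions bounded by one, and let $W,W'$ be independent white noises. Then
\[
 \E\max_{c\in\cA,\,c'\in\cA'}\Bigl|\sum_{j\le n}W(c\one_{I_j})W'(c'\one_{I'_j})\Bigr|
 \lesssim\log^{3/2}(2n)\bigl(\sqrt n+\fC(\cA)+\fC(\cA')\bigr).
\]
\end{lemma}

\begin{proof}
Write $X_j(c)$ and $Y_j(c')$ for the two factors, $\fC=\fC(\cA)+\fC(\cA')$, and $\tau=\sqrt{2\log(40n)}$. Fix $r$ of the cells, with union $J$, and a sign $\epsilon_j$ for each. The variable $\max_c\sum\epsilon_jX_j(c)$ is $\sqrt r$-Lipschitz, and its mean is
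\[
 \wid(\one_J\cA)\le\min\{\fC,\sqrt{\fC r}\}.
\]
There are at most $(2n)^r$ such choices. By (G1), outside an event of probability $\sum_r20^{-r}=1/19$, none of these variables exceeds its mean by more than $\tau r$. Then, for every $c$ and $r$, the $r$-th largest of the numbers $|X_j(c)|$ is at most $\tau+\min\{\fC/r,\sqrt{\fC/r}\}$.

Let $\pi$ be the projection of $\R$ onto $[-\tau,\tau]$ and let $X^\flat_j=X_j-\pi(X_j)$. On this event,
\[
 \|X^\flat(c)\|_{\ell^1}+\|X^\flat(c)\|_{\ell^2}^2\lesssim\fC\log(2n)\qquad(c\in\cA).
\]
The same holds for $Y$. With probability at least $17/19$, therefore, $\sum X_jY_j$ differs from $\sum\pi(X_j)\pi(Y_j)$ by $O(\tau\fC\log(2n))$, uniformly in $c,c'$.

Changing the sign of $W$ on any cells preserves its law. So the truncated sum has the same law, as a process, as $\sum\epsilon_j\pi(X_j)\pi(Y_j)$ with independent random signs. Write $4xy=(x+y)^2-(x-y)^2$. Apply the contraction principle \cite[Theorem 4.12]{LT}, first to the square on $[-2\tau,2\tau]$ and then to $\pi$. This gives
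\[
 \E\max\Bigl|\sum\epsilon_j\pi(X_j)\pi(Y_j)\Bigr|
 \lesssim\tau\E\max_c\Bigl|\sum\epsilon_jX_j\Bigr|+\tau\E\max_{c'}\Bigl|\sum\epsilon_jY_j\Bigr|
 \lesssim\tau(\fC+\sqrt n).
\]
Markov's inequality now gives the asserted bound for the median of the original maximum, and (G2) gives it for the mean.
\end{proof}

\subsection{Uniform soft-incidence bounds}

Fix an admissible triple. Let $\Pi$ be a cube of side comparable to $N$, made of cells and containing $\supp\rho_N$. Let $D^{c,c'}$ be the operator with kernel $\chi_M(n)\chi_Q(q)Z^{c,c'}(n-q)$, where
\[
 Z^{c,c'}(\xi)=\iint_{\Pi\times\Pi}k(\xi-\ell-\eta)c(\ell)c'(\eta)\,W_1(\mathrm d\ell)W_2(\mathrm d\eta).
\]
In this subsection, maxima run over finite classes $\cA\ni c$ and $\cA'\ni c'$ of real functions bounded by one.

\begin{lemma}[Transfer to white noise]\label{lem:transfer}
For every model and every $p<\infty$,
\[
 \Bigl\|\max\,\sup_{u\in\Delta_T}\|B^{c,c'}_{N,Q,M}(u)\|\Bigr\|_{L^p}\lessapprox_p N^{-\Gamma}\,\E\max\|D^{c,c'}\|.
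\]
\end{lemma}

\begin{proof}
First fix $u$. As in \cite[Lemma 2.10]{Zhao}, expand $m$ in a Fourier series in its normalized variables. The coefficients have $\ell^1$ norm $O(\|m\|)$, and each mode is a product of four unimodular functions of one variable. Those of $q$ and $n$ act unitarily. Those of $\ell$ and $\eta$, together with $\rho_N$, are absorbed into the legs.

Let $(G_1',G_2')$ be an independent copy of $(G_1,G_2)$. Then
\begin{equation}\label{eq:decouple}
 G_1\diamond G_2=\E'\bigl[(G_1+G_1')\diamond(G_2-G_2')\bigr],
\end{equation}
and the two legs on the right are independent. Jensen's inequality, (G4) and (G2) give
\[
 \bigl\|\max\|B^{c,c'}_{N,Q,M}(u)\|\bigr\|_{L^p}\lesssim_pN^{-\Gamma}\|m\|\,\|G_1\|\,\|G_2\|\,\E\max\|D^{c,c'}\|.
\]
The block is trilinear in $(m,G_1,G_2)$. Its time increments therefore obey the same bound with the factor $N^\eps|u-u'|^\theta$. Take $p>4/\theta$ and apply Kolmogorov's continuity theorem on $\Delta_T$ (see \cite[Lemma 3.2]{Zhao}) in the space of $\cA\times\cA'$-tuples of compact operators.
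\end{proof}

\begin{proposition}[Two uniform block bounds]\label{prop:two}
With $\mathfrak K=N^{d/2}+\fC(\cA)+\fC(\cA')$,
\[
 \E\max\|D^{c,c'}\|\lessapprox\min\bigl\{\mathfrak K\,(QM)^{d/2},\ \mathfrak K^2\bigr\}.
\]
\end{proposition}

\begin{proof}
Fix $\xi$, and fix $\psi\in C_c^\infty((-\pi,\pi)^d)$ equal to one on $[-1,1]^d$. Since $k$ is Schwartz, for $z\in\Z^d$ and $y\in(-\pi,\pi)^d$ we have
\[
 \psi(y)k(\xi-z-y)=\sum_{\nu\in\Z^d}b_{z,\nu}e^{i\nu\cdot y},\qquad\sum_{z,\nu}|b_{z,\nu}|\lesssim1,
\]
uniformly in $\xi$. Let $e_\nu(\ell)=e^{i\nu\cdot(\ell-j)}$ on $I_j$. Then
\[
 Z^{c,c'}(\xi)=\sum_{z,\nu}b_{z,\nu}\sum_{j:\ I_j,\,I_{z-j}\subset\Pi}W_1(ce_\nu\one_{I_j})\,W_2(c'e_\nu\one_{I_{z-j}}).
\]
Remove $e_\nu$ by (G4) and apply Lemma~\ref{lem:product} and (G2). This gives $\|\max|Z^{c,c'}(\xi)|\|_{L^2}\lessapprox\mathfrak K$ for every $\xi$. The first bound follows by passing to the Hilbert--Schmidt norm and moving the maximum inside the integral in $(q,n)$.

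For the second bound, note that convolution with $Z^{c,c'}$ is, in physical space, multiplication by
\[
 V^{c,c'}=\varphi\,\Psi_1^c\Psi_2^{c'},\qquad
 \varphi(x)=\int k(\xi)e^{ix\cdot\xi}\dd\xi,\qquad
 \Psi_i^c(x)=W_i(c\one_\Pi e^{ix\cdot(\cdot)}).
\]
By H\"older's and Bernstein's inequalities, $\|D^{c,c'}\|\lesssim Q^{d/r}\|V^{c,c'}\|_{L^r}$ for $r>2$. By (G2)--(G4), $\E\max_c|\Psi_i^c(x)|^r\lesssim_r\mathfrak K^r$ for each $x$. Hence $\E\max\|V^{c,c'}\|_{L^r}^r\lesssim_r\mathfrak K^{2r}$. Take $r$ large.
\end{proof}

\subsection{Convex lattice sets}

Now $\mu$ is counting measure and $\Pi$ is identified with its lattice points. Put $a=(d-1)/(d+1)$. A \emph{convex lattice set} is the intersection of $\Z^d$ with a bounded convex set.

Andrews' theorem~\cite{Andrews} states that a full-dimensional lattice polytope $P\subset\R^j$ has $O_j(\operatorname{vol}(P)^{(j-1)/(j+1)})$ vertices. Suppose that $V$ is in convex position, and lies in a cube of side $R\ge1$ and in one coset of a sublattice $L\subset\Z^d$. Then
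\begin{equation}\label{eq:andrews}
 |V|\lesssim|L\cap[-R,R]^d|^a.
\end{equation}
Indeed, translate so that $0\in V$, and let $E$ be the span of $V$. By Blichfeldt's lemma, the volume of the symmetric body $E\cap[-R,R]^d$, normalized by $L\cap E$, is at most $2^d$ times its number of points in $L$. This body contains $\conv V$, so Andrews' theorem applies in $E$.

For a prime $p$ and a uniform $\mathbf u\in\mathbb F_p^d$, let $L_{\mathbf u}=\{x\in\Z^d:\mathbf u\cdot x\equiv0\}$. A vector not divisible by $p$ belongs to $L_{\mathbf u}$ with probability $1/p$, and the cube $[-R,R]^d$ contains $O(1+(R/p)^d)$ other lattice vectors. By Jensen's inequality,
\begin{equation}\label{eq:randomlattice}
 \E|L_{\mathbf u}\cap[-R,R]^d|^a\lesssim(R^d/p)^a\qquad(p\lesssim R^d).
\end{equation}
The points of a convex lattice set with at most $p$ elements are pairwise incongruent modulo $p$. Otherwise a segment between two of them would contain at least $p+1$ lattice points.

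For $v,R\ge1$ set
\[
 H_v=(N^d/v)^a,\qquad s_v(R)=v^{1-a}R^{da}.
\]
A point of a convex lattice set $A$ is \emph{$v$-shallow} if it lies in a closed half-space containing at most $v$ points of $A$.

\begin{lemma}[Shallow points]\label{lem:shallow}
Every cube of side $R\ge1$ contains $O(s_v(R))$ of the $v$-shallow points of $A$.
\end{lemma}

\begin{proof}
This is trivial if $v\ge R^d$. Otherwise choose a prime $p$ with $2v\le p\lesssim v$, and fix a witnessing half-space for each shallow point. Call a shallow point \emph{isolated} if no other point of $A$ in its half-space lies in the same coset of $L_{\mathbf u}$. The points of $A$ in that half-space are incongruent modulo $p$, so each shallow point is isolated with probability at least $1-v/p\ge\frac12$.

The isolated points of one coset are in convex position, and there are at most $p$ cosets. By \eqref{eq:andrews} and \eqref{eq:randomlattice}, the expected number of isolated points in the cube is $O(p(R^d/p)^a)=O(s_v(R))$.
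\end{proof}

\begin{lemma}[Nets with few vertices]\label{lem:net}
For $1\le v\le|\Pi|$ there is a set $S_v\subset\Pi$ that meets every convex lattice set in $\Pi$ with at least $C_0v$ points, and whose subsets in convex position have $O(H_v\log 2N)$ points. Here $C_0$ depends only on $d$.
\end{lemma}

\begin{proof}
We first show that a convex lattice set $A$ contains the lattice points of a lattice simplex with at least $|A|/(d+2)^d$ of them. Let $A'$ be a largest residue class of $A$ modulo $d+2$. Let $x_0,\dots,x_j\in A'$ span a simplex of maximal volume in the affine hull of $A'$. Every $y\in A'$ then has barycentric coordinates in $[-1,1]$. Hence
\[
 y\longmapsto\frac{y+x_0+\dots+x_j+(d-j)x_0}{d+2}
\]
maps $A'$ injectively to lattice points of that simplex, which proves the claim.

Choose a prime $p\in[v,2v]$ and a random coset $\{x:\mathbf u\cdot x\equiv t\}$, with $(\mathbf u,t)$ uniform in $\mathbb F_p^{d+1}$. By deleting vertices, a convex lattice set with at least $p$ points can be reduced to one with exactly $p$. These $p$ points fall in the coset pairwise independently, each with probability $1/p$. By the second moment inequality, the coset meets the set with probability at least $\frac12$.

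Let $S_v$ be the part in $\Pi$ of the union of $C\log2N$ independent cosets. There are at most $|\Pi|^{d+1}$ simplices with vertices in $\Pi$. For large $C$, with probability at least $\frac34$, $S_v$ meets all those that have at least $p$ lattice points. By \eqref{eq:andrews}, \eqref{eq:randomlattice} and Markov's inequality, the bound on subsets in convex position also holds with probability at least $\frac34$.
\end{proof}

\begin{proposition}[Multiscale decomposition]\label{prop:chain}
For dyadic $v\le|\Pi|$ there are classes $\cC_v$ of functions $\Pi\to\{0,\pm1\}$ with these properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\log|\cC_v|\lessapprox H_v$.
\item The support of each $c\in\cC_v$ has $O(s_v(R))$ points in any cube of side $R\ge1$.
\item The indicator of each convex lattice set in $\Pi$ is a sum $\sum_vc_v$ with $c_v\in\cC_v$.
\end{enumerate}
\end{proposition}

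\begin{proof}
Take $S_1=\Pi$, which has the properties in Lemma~\ref{lem:net} by~\eqref{eq:andrews}, and $S_v=\emptyset$ for $v>|\Pi|$. Put
\[
 A_v=\Z^d\cap\conv(A\cap S_v),\qquad c_v=\one_{A_v}-\one_{A_{2v}}.
\]
Then (iii) holds by telescoping. The set $A_v$ is determined by $O(H_v\log2N)$ vertices in $\Pi$, which gives (i). A point of $A\setminus A_v$ lies in a closed half-space that misses $A\cap S_v$, and so it is $C_0v$-shallow. Thus $c_v$ is supported on the $2C_0v$-shallow points of $A$, and Lemma~\ref{lem:shallow} gives (ii).
\end{proof}

\subsection{The block estimate for convex cutoffs}

We need two matrix inequalities, for dimensions that are $N^{O(1)}$. The non-commutative Khintchine inequality~\cite{LPP} gives
\begin{equation}\label{eq:nck}
 \E\Bigl\|\sum g_iA_i\Bigr\|\lessapprox\Bigl\|\sum A_i^*A_i\Bigr\|^{1/2}+\Bigl\|\sum A_iA_i^*\Bigr\|^{1/2}.
\end{equation}
Its iteration \cite[Theorem 2.4]{Zhao}, with Schatten exponent comparable to $\log 2N$, gives the following. For independent standard Gaussian vectors $g,h$, the expected norm of the matrix $(\sum_{i,j}g_ih_jH_{ijqn})_{n,q}$ is $\lessapprox$ the largest operator norm of the four flattenings
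\begin{equation}\label{eq:four}
 (i,j,q)\to n,\qquad(i,j,n)\to q,\qquad(i,q)\to(j,n),\qquad(j,q)\to(i,n).
\end{equation}

\begin{proposition}[Convex block estimate]\label{prop:convexblock}
In the periodic case, let $d\ge3$ and $\gamma=da$. With the maximum taken over indicators of convex sets,
\[
 \E\max\|D^{c,c'}\|\lessapprox N^{d/2}(Q^{d/2}+M^{d/2})+N^\gamma(QM)^{\gamma/2}.
\]
\end{proposition}

\begin{proof}
\emph{Reduction to matrices.} For $x,y$ supported in $\Pi$, let
\[
 \sT(x,y)=\bigl((x*y)(n-q)\bigr)_{n\in U',\,q\in U},
\]
where $U,U'$ are lattice cubes of sides comparable to $Q,M$. Let $g,h$ be the two white noises on $\Pi$. Write $k$ as a superposition of point masses, and decompose $L^2(\R^d)$ along the cosets of $\Z^d$. Since $k\in L^1$, it suffices to bound $\E\max\|\sT(cg,c'h)\|$ uniformly in the positions of $U,U'$.

By transposition we may assume $Q\le M$. By Proposition~\ref{prop:chain} we may take $c\in\cC_v$ and $c'\in\cC_{v'}$, since there are only $O(\log^22N)$ pairs $(v,v')$. As $\sT$ is symmetric in its arguments, we may assume $v\le v'$. Put $P=N^\gamma(QM)^{\gamma/2}$. Because $a\ge\frac12$,
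\begin{equation}\label{eq:balance}
 H_vs_v(R)\le(NR)^\gamma,\qquad R^d\lesssim(NR)^\gamma\qquad(1\le R\lesssim N).
\end{equation}

Let $\Theta_R(y)$ be the $\ell^2$ operator norm of convolution with $y$, restricted to functions supported in a cube of side $CR$. The Cauchy--Schwarz inequality and Proposition~\ref{prop:chain}(ii) give
\begin{equation}\label{eq:local}
 \|\sT(x,y)\|\le\Theta_Q(x)\Theta_M(y),\qquad
 \Theta_R(cx)\lesssim s_v(R)^{1/2}\|x\|_2\quad(c\in\cC_v).
\end{equation}
Moreover $\sum_\ell\|\sT(\delta_\ell,y)f\|^2\le|U'|\,\|y*f\|^2$, and similarly for the adjoints. So \eqref{eq:nck} gives
\begin{equation}\label{eq:F0}
 \E\|\sT(cg,y)\|\lessapprox F_0(y):=M^{d/2}\Theta_Q(y)+Q^{d/2}\Theta_M(y).
\end{equation}

\emph{Removing the two maxima.} Define the seminorms
\[
 F_1(y)=\max_{c\in\cC_v}\sup_{\|x\|_2\le1}\|\sT(cx,y)\|,\qquad F=F_0+H_v^{1/2}F_1.
\]
Apply (G1) in $g$ to all pairs $(c,c')$; the logarithm of their number is $\lessapprox H_v$. Then apply (G1) in $h$ to all $c'$, and use the contraction inequality $\E F(c'h)\le\E F(h)$. We obtain
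\[
 \E\max\|\sT(cg,c'h)\|\lessapprox\E\max_{c'}F(c'h)
 \lessapprox\E F(h)+H_{v'}^{1/2}\max_{c'}\sup_{\|y\|_2\le1}F(c'y).
\]
By \eqref{eq:local} and \eqref{eq:balance}, the last term is at most a constant times
\[
 M^{d/2}(NQ)^{\gamma/2}+Q^{d/2}(NM)^{\gamma/2}+(NQ)^{\gamma/2}(NM)^{\gamma/2}\lesssim P.
\]
Also $\Theta_R(h)\le\|\widehat h\|_\infty$, and the random trigonometric polynomial $\widehat h$ has $\E\|\widehat h\|_\infty\lessapprox N^{d/2}$. Thus $\E F_0(h)\lessapprox(NM)^{d/2}$. It remains to prove $H_v\,\E F_1(h)^2\lessapprox P^2$.

\emph{Almost orthogonality.} Put $\sT_\ell=\sT(\delta_\ell,h)=\sT(h,\delta_\ell)$. By~\eqref{eq:F0}, $\E\|\sT_\ell\|\lessapprox M^{d/2}$. If $\ell-\ell'\notin U-U$, then
\[
 (\sT_{\ell'}^*\sT_\ell)_{q',q}=\sum_{n\in U'}h_{n-q'-\ell'}\,h_{n-q-\ell}
\]
is a centered second chaos, because the two indices never coincide. Its coefficients are the indicator of the quadruples $(\eta,\eta',q,q')\in\Pi^2\times U^2$ with $\eta+q+\ell=\eta'+q'+\ell'\in U'$.

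Any three entries of such a quadruple determine the fourth. The entries $q,q'$ take $O(Q^d)$ values and $\eta,\eta'$ take $O(M^d)$ values. By Schur's test, the first two flattenings in \eqref{eq:four} have norm $O((QM)^{d/2})$ and the last two have norm $O(Q^d)$. After decoupling by~\eqref{eq:decouple}, we get
\[
 \E\|\sT_{\ell'}^*\sT_\ell\|\lessapprox(QM)^{d/2}.
\]
By (G2), both bounds hold for all moments, and hence for the maxima over $\ell,\ell'\in\Pi$. Expanding $\|\sum_\ell c(\ell)x_\ell\sT_\ell f\|^2$ and using Schur's test once more,
\[
 \E F_1(h)^2\le\E\max_{c\in\cC_v}\max_{\ell\in\Pi}\sum_{\ell'\in\supp c}\|\sT_{\ell'}^*\sT_\ell\|
 \lessapprox s_v(Q)M^d+s_v(N)(QM)^{d/2}.
\]
By~\eqref{eq:balance}, multiplying by $H_v$ gives at most $(NQ)^\gamma M^d+N^{2\gamma}(QM)^{d/2}\lesssim P^2$.
\end{proof}

\section{Dyadic assembly and the pathwise threshold}\label{sec:global}

\subsection{Dyadic assembly}

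\begin{proposition}[Uniform convergence]\label{prop:assembly}
Suppose that $\E\max\|D^{c,c'}\|\lessapprox\Phi(N,Q,M)$ for large $N$, whenever each of the finite classes $\cA,\cA'$ is $\{1\}$ or lies in one $\cF_\Lambda$ with $r_0N/2\le\Lambda\le R_0N$. Suppose also that, for some $\delta>0$ and all admissible triples,
\begin{equation}\label{eq:summable}
 M^bQ^{-\sigma}N^{-\Gamma}\Phi(N,Q,M)\lesssim N^{-\delta}.
\end{equation}
Then every model converges uniformly over $\cF$.
\end{proposition}

\begin{proof}
Let $X_{N,Q,M}$ be the supremum of $\|B^{c,c'}_{N,Q,M}(u)\|$ over $u$ and over $c,c'\in\cF_{\ge1}\cup\{1\}$. Outside the stated range of $\Lambda$, which contains $O(1)$ scales, $c\rho_N$ equals $0$ or $\rho_N$. Lemma~\ref{lem:transfer} and monotone convergence give $\|X_{N,Q,M}\|_{L^p}\lessapprox N^{-\Gamma}\Phi$ for large $N$.

Each block contributes $O(M^bQ^{-\sigma}X_{N,Q,M})$ to the operator norm. For $c,c'\in\cF_{\ge\Lambda}$, the blocks with $R_0N\le\Lambda$ agree with those of $\cB$. Hence
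\[
 \sup_{c,c'\in\cF_{\ge\Lambda}}\|\cB^{c,c'}-\cB\|\lesssim\sum_{N>\Lambda/R_0}\ \sum_{Q,M}M^bQ^{-\sigma}X_{N,Q,M}.
\]
For each $N$ there are $O(\log^22N)$ pairs $(Q,M)$. By~\eqref{eq:summable}, the right side is the tail of a nonnegative series that converges in every $L^p$, and so almost surely. The same series shows that $\cB$ is bounded.
\end{proof}

\subsection{Lower bounds in the white-noise model}

Take the input whose only nonzero component is $f_Q=Q^{-d/2}\chi_Q$, constant in time. Pair the output component $M=Q$ with the same function. This gives
\begin{equation}\label{eq:test}
 \|\cB^{c,c'}\|\gtrsim\frac{Q^b}{1+Q^\sigma}\,|Y_Q(c,c')|,
\end{equation}
where, with $\kappa_Q=Q^{-d}\,k*\chi_Q^2*\chi_Q^2>0$,
\[
 Y_Q(c,c')=\sum_{N\ge Q/c_{\rm ap}}N^{-\Gamma}\iint\kappa_Q(\ell+\eta)\,(c\rho_N)(\ell)\,(c'\rho_N)(\eta)\,W_1(\mathrm d\ell)W_2(\mathrm d\eta).
\]
There is $\delta_0\in(0,1)$ such that $\kappa_Q\gtrsim1$ on $\Ball_{\delta_0Q}$, uniformly in $Q$. Since $k$ is a Gaussian, $\kappa_1=\phi*\phi$ for an even, positive Schwartz function $\phi$.

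\begin{proposition}[Both terms of the complexity are necessary]\label{prop:lower}
For large $\Lambda$,
\[
 \E\sup_{c,c'\in\cF_\Lambda\cup\cF_{4\Lambda}}|Y_1(c,c')|\gtrsim\Lambda^{-\Gamma}\fC(\cF_\Lambda).
\]
\end{proposition}

\begin{proof}
Fix a finite class $\cA\subset\cF_\Lambda$ and a union $J$ of cells. Cells that miss $\{\Lambda\le|\ell|\le2\Lambda\}$ contribute no width. Split the others according to whether their centers lie in $\Ball_{3\Lambda/2}$. By (G3), we may assume that $J\subset\Ball_{4\Lambda}$ and that $\rho_{N_0}=1$ on $J$ for one $N_0\in\{\Lambda,2\Lambda\}$.

For the linear term, fix $c'\in\cF_{4\Lambda}$. Then $Y_1(c,c')=W_1(cy)$, where $y$ is a centered Gaussian field determined by $W_2$. For $\ell$ in a cell $I\subset J$, the frequencies $\eta\in-I$ alone contribute $\gtrsim\Lambda^{-2\Gamma}$ to the variance of $y(\ell)$. By (G3) and Jensen's inequality,
\[
 \E\max_{c\in\cA}Y_1(c,c')=\E\,\wid(|y|\cA)\ge\wid\bigl((\E|y|)\cA\bigr)\gtrsim\Lambda^{-\Gamma}\wid(\one_J\cA).
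\]

For the quadratic term, let a tilde denote reflection, and put $X_{N,x}(W,c)=W(c\rho_N\phi(x-\cdot))$. Since $\kappa_1(\ell+\eta)=\int\phi(x-\ell)\phi(x+\eta)\dd x$,
\[
 Y_1(c,\widetilde{c'})=\sum_NN^{-\Gamma}\int X_{N,x}(W_1,c)\,X_{N,x}(\widetilde W_2,c')\dd x.
\]
Let $c_W\in\cA$ maximize
\[
 \int_JX_{N_0,x}(W,c)\dd x=W\bigl(c\rho_{N_0}(\phi*\one_J)\bigr).
\]
Since $\phi*\one_J\gtrsim1$ on $J$, the expected maximum is $\gtrsim\wid(\one_J\cA)$ by (G3). Choose $c=c_{W_1}$ and $c'=c_{\widetilde W_2}$. The two factors are then independent and identically distributed, so
\[
 \E Y_1(c,\widetilde{c'})=\sum_NN^{-\Gamma}\int\bigl(\E X_{N,x}(W,c_W)\bigr)^2\dd x
 \gtrsim\Lambda^{-\Gamma}\,\frac{\wid(\one_J\cA)^2}{\mu(J)}.
\]
The last step keeps only $N=N_0$ and uses Cauchy--Schwarz on $J$. Take the supremum over $\cA$ and $J$.
\end{proof}

\subsection{The final theorem}

\begin{theorem}[Width criterion]\label{thm:final}
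Let $\cF$ be a Galerkin family with exponent $\vartheta$, in the continuous or the periodic case.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\Gamma>\vartheta$, $\sigma\ge d/2$ and $b\le-d/2$, every model converges uniformly over $\cF$.
\item If $\Gamma<\vartheta$ and $\Gamma>d/2$, or more generally if $\limsup_\Lambda\Lambda^{-\Gamma}\fC(\cF_\Lambda)=\infty$, the white-noise model is unbounded over $\cF$ for all $\beta,\zeta,\sigma$. The same conclusion holds for every $\Gamma<d/2$.
\item Every model converges uniformly over $\cF$ at all exponents in~\eqref{eq:window} if and only if $\vartheta=d/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\vartheta<\infty$, Proposition~\ref{prop:two} allows
\[
 \Phi=\min\{N^\vartheta(QM)^{d/2},N^{2\vartheta}\}
\]
in Proposition~\ref{prop:assembly}. The first entry gives (i).

For (ii), fix $\Lambda_0$. If the limit superior is infinite, Proposition~\ref{prop:lower} gives finite subfamilies of $\cF_{\ge\Lambda_0}$ along which $\E\max|Y_1|\to\infty$. If $\Gamma<d/2$, single cutoffs suffice. Indeed, for $c=c'\in\cF_\Lambda$, the pairs $\ell\in I$, $\eta\in-I$ with cells $I\subset\Ball_\Lambda\setminus\Ball_{\Lambda/2}$ give $\E Y_1^2\gtrsim\Lambda^{d-2\Gamma}$. In both cases (G2) shows that $\mathbb P(\max|Y_1|\le A)\to0$ for every $A$. Thus the supremum of $|Y_1|$ over $\cF_{\ge\Lambda_0}$ is almost surely infinite, and \eqref{eq:test} applies.

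For (iii), let $\vartheta=d/2$ and assume \eqref{eq:window}. Choose $\Gamma'\in(d/2,\Gamma)$ with $b\le\Gamma'-d$ and $\sigma\ge d-\Gamma'$. If $\Gamma'\le d$, then $\Phi\le N^{\Gamma'}(QM)^{d-\Gamma'}$. If $\Gamma'>d$, use $\Phi\le N^d$, $M\lesssim N$ and $\sigma>0$. Either way, \eqref{eq:summable} holds with $\delta=\Gamma-\Gamma'$. Conversely, if $\vartheta>d/2$, the window contains exponents with $d/2<\Gamma<\vartheta$, and (ii) applies.
\end{proof}

\begin{remark}[Smooth profiles]\label{rem:smooth}
Suppose that $\cF_\Lambda$ consists of dilates $c(\cdot/\Lambda)$ of profiles from a bounded subset of $C^\kappa$, $\kappa>d/2$. This set has metric entropy $O(\delta^{-d/\kappa})$ in the uniform norm. Dudley's entropy integral gives $\wid(\one_J\cF_\Lambda)\lesssim\mu(J)^{1/2}$, and so $\vartheta=d/2$. A single profile gives back the pathwise conclusion of~\cite{Zhao} for the present models.
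\end{remark}

\begin{remark}[The quadratic term]\label{rem:quadratic}
If the width on each cell is $O(1)$, then $\wid(\one_J\cA)\lesssim\mu(J)$, and $\fC(\cA)$ is comparable to $\wid(\cA)$. This always holds in the periodic case, but not in the continuous one. Divide one cell inside $\Ball_{2\Lambda}\setminus\Ball_\Lambda$ into $\Lambda^d$ parts of equal measure. Let $\cF_\Lambda$ consist of the indicators of $\Ball_\Lambda$ together with any union of these parts, and their reflections. Then $\wid(\cF_\Lambda)\asymp\Lambda^{d/2}$, while $\vartheta=d$. So the width of the linear field alone does not determine the threshold for the product.
\end{remark}

\subsection{Convex cutoffs and the paracontrolled window}

\begin{theorem}[Convex cutoffs]\label{thm:convex}
Let $\cF$ be the convex family.
\begin{enumerate}[label=\textup{(\roman*)}]
\item In the continuous case, $\vartheta=d/2$ for $d\le2$ and $\vartheta=\infty$ for $d\ge3$.
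\item In the periodic case, $\vartheta=\max\{d/2,\ d(d-1)/(d+1)\}$.
\item In the periodic case with $d\ge4$, assume~\eqref{eq:window}. Every model converges uniformly over $\cF$ if
\begin{equation}\label{eq:new}
 \Gamma>\vartheta,\qquad\sigma-b>2\vartheta-\Gamma,\qquad\min\{\sigma,-b\}>\tfrac32\vartheta-\Gamma.
\end{equation}
If either of the first two inequalities is strictly reversed, the white-noise model is unbounded over $\cF$, even when both legs use the same cutoff. For $d=4,5$ the third inequality follows from~\eqref{eq:window}.
\end{enumerate}
\end{theorem}

We do not claim that the third inequality is necessary for $d\ge6$.

\begin{proof}
(i) For $d\le2$, the convex subsets of a unit cube have $L^2$ entropy $O(\delta^{-1})$~\cite{Bronshtein}, and hence finite width. Scaling gives $\wid(\cF_\Lambda)\lesssim\Lambda^{d/2}$, and Remark~\ref{rem:quadratic} gives $\vartheta=d/2$.

Let $d\ge3$, and write $x=(x',x_d)$. Let $P$ range over the first $n$ generations of dyadic subcubes of $[0,2^{-d}]^{d-1}$, with side $r_P$. Fix a nonzero smooth $\psi\ge0$, supported in the open unit cube and small in $C^2$, and let $\psi_P$ be its copy on $P$. For $\epsilon_P\in\{0,1\}$ set
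\[
 f_\epsilon=\frac1n\sum_P\epsilon_Pr_P^2\psi_P,\qquad
 K_\epsilon=\Bigl\{x\in\Ball_2:\ x_d\le\tfrac32-\tfrac14|x'|^2+\tfrac14f_\epsilon(x')\Bigr\}.
\]
The Hessian of $f_\epsilon$ has norm at most one. So $K_\epsilon$ is convex and contains $\Ball_1$ in its interior, and $\one_{K_\epsilon}$ lies in the $L^2$ closure of $\cF_1$.

Let $\sum^*$ run over the maximal cubes with $\epsilon_P\ne\epsilon'_P$. The bumps of all descendants of $P$ have at most one third of the mass of the bump of $P$. Therefore
\[
 \|\one_{K_\epsilon}-\one_{K_{\epsilon'}}\|_2^2=\tfrac14\|f_\epsilon-f_{\epsilon'}\|_1\gtrsim n^{-1}{\sum}^*r_P^{d+1}.
\]
Compare with the process
\[
 X_\epsilon=n^{-1/2}\sum_Pr_P^{(d+1)/2}g\bigl(P,(\epsilon_{P'})_{P'\supset P}\bigr),
\]
where the $g(\cdot,\cdot)$ are independent standard Gaussians. It satisfies $\E|X_\epsilon-X_{\epsilon'}|^2\le\frac83n^{-1}\sum^*r_P^{d+1}$. Choose the $\epsilon_P$ from the largest cube downward, each time taking the larger of two new Gaussians. This gives
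\[
 \E\max_\epsilon X_\epsilon\gtrsim n^{-1/2}\sum_{i<n}2^{i(d-3)/2}\ge\sqrt n.
\]
By the Sudakov--Fernique inequality, $\wid(\cF_1)=\infty$. By scaling, $\wid(\cF_\Lambda)=\infty$ for every $\Lambda$.

(ii) Apply Proposition~\ref{prop:chain} with $N\asymp\Lambda$ and $\Pi\supset\Ball_{2\Lambda}$. By (G1),
\[
 \wid(\cF_\Lambda)\lessapprox\sum_v\bigl(H_vs_v(N)\bigr)^{1/2}=\sum_vN^{da}v^{1/2-a}\lessapprox N^{\max\{da,\,d/2\}}.
\]
With Remark~\ref{rem:quadratic}, this is the upper bound for $\vartheta$.

For the lower bound we may assume $d\ge4$. Let $A=\Z^d\cap\Ball_{3\Lambda/2}$ and let $V=-V$ be the vertex set of $\conv A$. B\'ar\'any and Larman~\cite{BL} proved that $|V|\asymp\Lambda^{da}$. Every vertex is within distance one of the sphere of radius $3\Lambda/2$. For large $\Lambda$ and any $E\subset V$, the polytope
\[
 K_E=\conv(A\setminus E)
\]
therefore belongs to the convex family at scale $\Lambda$. Its lattice points are exactly $A\setminus E$. Hence $\wid(\cF_\Lambda)\gtrsim|V|$.

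(iii) Take $\Phi$ from Proposition~\ref{prop:convexblock}, where now $\gamma=\vartheta$. Its first term is $O(\min\{N^{d/2}(QM)^{d/2},N^d\})$, which satisfies \eqref{eq:summable} by the proof of Theorem~\ref{thm:final}(iii). For the second term, the left side of \eqref{eq:summable} is a monomial. It is enough to check $Q,M\in\{1,N\}$, and these four cases are~\eqref{eq:new}. For $d=4,5$ one has $3\vartheta/2\le d$, which makes the third inequality redundant.

For divergence, let $g,h$ be the two white noises on $\Z^d$. Take $E=\{\ell\in V:g_\ell+h_\ell<0\}$ and $c=\one_{K_E}$. The mean of $c(\ell)g_\ell\,c(\eta)h_\eta$ is a fixed positive constant when $\ell,\eta$ are distinct points of $V$, and is zero otherwise. Since $\rho_\Lambda=1$ on $V$, for $Q\le c_{\rm ap}\Lambda$ we get
\[
 \E Y_Q(c,c)\gtrsim\Lambda^{-\Gamma}\,\#\{(\ell,\eta)\in V^2:|\ell+\eta|\le\delta_0Q\}.
\]
For $Q=1$ the count is at least $|V|$. For the largest admissible $Q$, partition $V$ into $O(1)$ sets of diameter at most $\delta_0Q$. Since $V=-V$, Cauchy--Schwarz shows that the count is $\gtrsim|V|^2$. In these two cases, the expected maximum over $E$ of the right side of \eqref{eq:test} is at least a constant times
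\[
 \Lambda^{\vartheta-\Gamma}\qquad\text{and}\qquad\Lambda^{2\vartheta-\Gamma+b-\sigma},
\]
respectively. Conclude by (G2), as in Theorem~\ref{thm:final}(ii).
\end{proof}

Theorems~\ref{thm:final} and~\ref{thm:convex} prove Theorem~\ref{thm:intro}.

\begin{remark}[Any constant can be a limit]
Let $d\ge4$ and $d/2<\Gamma<d(d-1)/(d+1)$. Consider the scalar Wick sum
\[
 S(K)=\sum_{\ell\in K\cap\Z^d}\langle\ell\rangle^{-\Gamma}(g_\ell^2-1).
\]
Almost surely it converges along balls, and its terms tend to zero. By Chebyshev's inequality and Borel--Cantelli, the positive and the negative parts of the sum over $V$ both tend to infinity with $\Lambda$. Remove vertices one at a time. Almost surely, every real number is then the limit of $S(K_E)$ along some sequence of the polytopes above, although these stay within bounded distance of balls.
\end{remark}

We end with the equal-gain case of the near-output paracontrolled block in \cite[Corollary 3.12]{Zhao}. There
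\[
 \Gamma=3\alpha,\qquad\beta=s-\alpha,\qquad\zeta=\sigma-\alpha,
\]
and the window contains a pair $(s,\sigma)$ exactly when $\alpha>2d/7$.

\begin{corollary}[Equal-gain threshold for convex cutoffs]
In the periodic case, put
\[
 \alpha_d=\max\Bigl\{\frac{2d}7,\ \frac{d(d-1)}{2(d+1)}\Bigr\}.
\]
If $\alpha>\alpha_d$, then $s=\sigma=\alpha/2$ lies in the window, and at these exponents every model converges uniformly over the convex family. If $\alpha<\alpha_d$, the window contains no pair $(s,\sigma)$ at which the white-noise model does so.
\end{corollary}

\begin{proof}
For $s=\sigma=\alpha/2$, condition \eqref{eq:window} is equivalent to $\alpha>2d/7$. For $d\le3$ we have $\alpha_d=2d/7$ and $\vartheta=d/2$, so Theorem~\ref{thm:final}(iii) applies.

For $d\ge4$ we have $\alpha_d=\vartheta/2$. The three conditions \eqref{eq:new} become $\alpha>\vartheta/3$, $\alpha>\vartheta/2$ and $\alpha>3\vartheta/7$. Conversely, $b\ge\sigma-\alpha$ for every pair $(s,\sigma)$. If $\alpha<\vartheta/2$, then $\sigma-b\le\alpha<2\vartheta-3\alpha$, and Theorem~\ref{thm:convex}(iii) gives unboundedness.
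\end{proof}

\end{document}
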